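\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\dU}{\dot U}
\newcommand{\dV}{\dot V}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ucl}{ucl}
\DeclareMathOperator{\srk}{srk}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}

\title{Separation Rank and the Optimal Stress Condition\\ for Unique Low-Rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
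Kir\'aly, Theran and Tomioka proved that a stress of rank $\min(m,n)-r$ makes every finitely completable entry of a generic $m\times n$ matrix of rank $r$ uniquely completable. We deduce this from a bound that holds for every observation pattern: the number of values of an entry is at most the rank of an explicit polynomial, regarded as a pairing between the two factors of the matrix. It follows that a stress of rank $\min(m,n)-r-\delta$ leaves at most $\deg\Gr(r,r+\delta)$ possibilities, and we show that this number is attained for all $r$ and $\delta$. In particular, stress rank $\min(m,n)-r-1$ already gives uniqueness, and for $r\ge2$ no smaller rank does. The bound also yields a polynomial-time certificate of uniqueness that can succeed on patterns with no stress at all. Finally, we compute the set of uniquely completable entries exactly, in polynomial time whenever a maximal minor of the Jacobian has bounded rank in the same sense.
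\end{abstract}

\section{Introduction}

Suppose that a generic $m\times n$ matrix of rank $r$ is observed at a set $E$ of positions. The observations leave finitely many values for the entries in a set $\cl_r(E)$, and just one value for the entries in a subset $\ucl_r(E)$. A Jacobian rank computation finds the first set. The second is much less well understood.

The main theorem of \citet[Section 4.2]{KTT} on uniqueness uses the largest rank $\rho(E)$ of a \emph{stress}, a matrix supported on $E$ that annihilates both factors of the true matrix. It says that
\begin{equation}\label{eq:KTT}
\rho(E)\ge\min(m,n)-r\quad\Longrightarrow\quad \ucl_r(E)=\cl_r(E).
\end{equation}
The hypothesis asks for the largest rank a stress can have, and nothing is concluded when it fails. This leaves three questions:
\begin{itemize}
\item \emph{What limits the number of values of an entry, for an arbitrary pattern?}
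\item \emph{How much stress is really needed?}
\item \emph{Exactly which entries are uniquely completable?}
\end{itemize}

\subsection{Results}

\subsubsection*{What limits the number of values of an entry?}
The differential of a finitely completable entry is a linear combination of the differentials of the observed ones. The coefficients are rational functions of the factors $U,V$ of the matrix $UV^\top$. If they have a common denominator of the form $\sum_{i=1}^s\alpha_i(U)\beta_i(V)$, then the entry has at most $s$ values (Theorem~\ref{thm:rank}). It is enough to have such a denominator on the common kernel of the stresses.

The case $s=1$ certifies uniqueness and can be recognized in polynomial time (Proposition~\ref{prop:alg}). For patterns of minimum size, it characterizes when uniqueness can be guaranteed by separate generic conditions on the row space and the column space (Theorem~\ref{thm:separate}).

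\subsubsection*{How much stress is really needed?}
If $\rho(E)\ge\min(m,n)-r-\delta$, then the entries in $\cl_r(E)$ jointly take at most
\begin{equation}\label{eq:D}
D(r,\delta)=(r\delta)!\,\prod_{i=0}^{r-1}\frac{i!}{(\delta+i)!}
\end{equation}
values, however large $m$ and $n$ are (Theorem~\ref{thm:stress}). This is best possible for every $r$ and $\delta$ (Theorem~\ref{thm:sharp}). The case $\delta=0$ is \eqref{eq:KTT}. Since $D(r,1)=1$, the hypothesis of \eqref{eq:KTT} can be lowered by one. Since $D(r,2)$ is the $r$th Catalan number, it cannot be lowered by two when $r\ge2$.

\subsubsection*{Exactly which entries are uniquely completable?}
A finitely completable entry fails to be unique if and only if the Jacobian degenerates in a specified way somewhere on a random affine subspace, whose dimension we bound (Theorem~\ref{thm:exact}). This gives an exact algorithm for $\ucl_r(E)$. It runs in polynomial time if $r\delta$ is bounded, and also if a maximal minor of the Jacobian is a sum of boundedly many products $\alpha(U)\beta(V)$ (Corollary~\ref{cor:exact}). We do not obtain polynomial running time for all patterns.

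\subsection{Tools and themes}

\subsubsection*{Exchanging factors between completions}
For any two factored matrices, the difference $U_1V_1^\top-U_2V_2^\top$ is a derivative of the product map at the mixed pair $(U_1,V_2)$. Two completions that are far apart therefore produce an infinitesimal ambiguity at a third point, where the Jacobian detects it.

\subsubsection*{Counting by linear algebra}
Evaluating a denominator at all mixed pairs gives an invertible diagonal matrix, with one row for each value of the entry. Counting values thus reduces to bounding a rank, which we do with the invariant theory of $\mathrm{SL}_r$.

\subsection{Context and novelty}

The stress test for completion was proposed by \citet{SC}, following the theory of global rigidity \citep{Con,GHT}. Other sufficient conditions for uniqueness ask for a supply of additional columns \citep{PBN}, or for finite completability after the deletion of any row or column. The latter is due to \citet{JJT} for semidefinite matrices and to \citet{GJJV} for rectangular ones. \citet{Gar} developed a stress criterion for single distances in a framework. All of these tests rely on redundant observations, and \citet{GJJV} note that no characterization of unique completability is known for $r\ge2$. Our rank bound needs no redundancy. To our knowledge, there is also no earlier bound on the number of completions in terms of a submaximal stress rank.

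Several ingredients are borrowed. Lemma~\ref{lem:kernel} adapts the invariance of stresses \citep{Con,KTT} and the linearity of contact loci \citep[see][]{GHT}. The diagonal argument has a close precedent in the work of \citet{Bel} and \citet[Corollary 12]{DSW}, who build bases of invariants from the solutions of general Schubert and quiver problems. Our denominator also plays the role of a B\'ezoutian. A constant B\'ezoutian forces injectivity \citep{McK}, as does a nonzero constant Jacobian for a quadratic map \citep{Wang}. What is new is the entrywise bound for an arbitrary fixed pattern, where the equations are special and the solution set may be infinite, together with the sharp and algorithmic consequences drawn from it.

\subsection{Organization}
Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:rank}, \ref{sec:stress} and \ref{sec:exact} take up the three questions in order, and Section~\ref{sec:outlook} lists what remains open. The Appendix states the standard facts (A1)--(A7) used in the proofs.

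\section{Background and setup}\label{sec:setup}

We work over $\C$, with $1\le r\le\min(m,n)$. ``Generic'' means outside a proper algebraic subset. Real points are Zariski dense, so our upper bounds also hold for generic real matrices. Algorithms use exact arithmetic, zero tests and samples from a continuous distribution, each at unit cost.

\subsection{Completions and closures}

For $x=(U,V)\in\C^{m\times r}\times\C^{n\times r}$ and a position $e$, put $f_e(x)=(UV^\top)_e$, and let $f=(f_e)_{e\in E}$. Thus $f(x)=\Omega(UV^\top)$, where $\Omega$ is restriction to $E$. The rows of $U$ and $V$ are $u_i^\top$ and $v_j^\top$. The derivative in the direction $\xi=(\dU,\dV)$ is
\[
df_e(x)\,\xi=(\dU V^\top+U\dV^\top)_e .
\]
A \emph{completion} of $A$ is a matrix $A'$ of rank at most $r$ with $\Omega(A')=\Omega(A)$. By \citet[Section 3.1]{KTT}, $e\in\cl_r(E)$ exactly when $df_e(x)$ is in the span of the $df_{e'}(x)$, $e'\in E$, for generic $x$. We call $E$ \emph{finitely completable} if $\cl_r(E)$ contains every position.

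\begin{Def}
For $F\subseteq\cl_r(E)$, let $\nu(E,F)$ be the number of vectors $(A'_e)_{e\in F}$, as $A'$ ranges over the completions of a generic matrix of rank $r$. Put $\nu(E)=\nu(E,\cl_r(E))$.
\end{Def}

This is well defined by (A1) and (A3), applied to the projection from the closure of the image of $(f_e)_{e\in E\cup F}$ to that of $f$. The set $\ucl_r(E)$ consists of those $e\in\cl_r(E)$ with $\nu(E,\{e\})=1$.

\subsection{Stresses and their kernels}

A \emph{stress} of $x=(U,V)$ is an $m\times n$ matrix $S$, zero outside $E$, with $SV=0$ and $U^\top S=0$. Equivalently, $S$ annihilates the image of $df(x)$ under the entrywise pairing. The largest rank of a stress of a generic $x$ is $\rho(E)$. Put
\[
P=\{a\in\C^m: a^\top S=0\text{ for all stresses }S\},\qquad
Q=\{b\in\C^n: Sb=0\text{ for all stresses }S\}.
\]
The \emph{stress kernel} of $x$ is the linear space $P^r\times Q^r$ of pairs whose columns lie in $P$ and $Q$, respectively. It contains $x$. For generic $x$, we define the \emph{deficiency}
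\begin{equation}\label{eq:delta}
\delta(E)=\min(\dim P,\dim Q)-r\ \le\ \min(m,n)-r-\rho(E).
\end{equation}

\subsection{Genericity}

Let $\calO$ be a dense Zariski open set of pairs $x=(U,V)$ with the following properties:
\begin{itemize}
\item all $r\times r$ minors of $U$ and $V$ are nonzero;
\item the rank of each set of differentials $df_e(x)$, and the dimensions of $P$ and $Q$, have their generic values;
\item the completions of $UV^\top$ give $\nu(E,F)$ vectors for each $F\subseteq\cl_r(E)$;
\item the conclusion of (A2) holds for $f$ over $f(x)$.
\end{itemize}
From now on we fix any $x_0\in\calO$. We write $X=P^r\times Q^r$ for its stress kernel and $\Lambda$ for the linear span of $f(X)$.

\begin{Lem}\label{lem:kernel}
Let $x\in X\cap\calO$.
\begin{itemize}
\item[(i)] The stress kernel of $x$ is $X$, and it contains the whole fiber $f^{-1}(f(x))$.
\item[(ii)] $df(x)X=\Lambda$. In particular, $f:X\to\Lambda$ is dominant.
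\end{itemize}
\end{Lem}
\begin{proof}
(i) Every stress of $x_0$ is a stress of $x$. The two stress spaces have the same dimension, so they coincide. By (A2), the image of $df$ is the same at all points of the fiber. These points therefore have the same stresses, and so lie in $X$.

(ii) Clearly $df(x)X\subseteq\Lambda$, and $\Lambda$ is spanned by the vectors $\Omega(ab^\top)$ with $a\in P$, $b\in Q$. Every stress annihilates such a vector, so $\Omega(ab^\top)=df(x)\xi$ for some $\xi=(\dU,\dV)$. We show that $\xi\in X$.

Let $S$ be a stress of $x=(U,V)$, and move $x$ along an arbitrary line $(U+tG,V+tH)$. The stress spaces and the spaces $P,Q$ form vector bundles over $\calO$, so $S,a,b$ extend to holomorphic sections near $t=0$. Let $S'$ be the derivative of $S$ at $0$. Differentiating $a^\top Sb=0$, $SV=0$ and $U^\top S=0$ gives
\[
a^\top S'b=0,\qquad S'V=-SH,\qquad U^\top S'=-G^\top S .
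\]
Since $S'$ is supported on $E$,
\[
0=a^\top S'b=\tr(\dU^\top S'V)+\tr(U^\top S'\dV)=-\tr(\dU^\top SH)-\tr(G^\top S\dV).
\]
As $G$ and $H$ are arbitrary, $\dU^\top S=0$ and $S\dV=0$.
\end{proof}

Choose $B\subseteq E$ whose coordinates form a coordinate system on $\Lambda$, and put $\lambda=|B|$ and $d=\dim X$. Let $K(x)$ be the $\lambda\times d$ Jacobian of $(f_b)_{b\in B}$ on $X$. Its entries are linear in $x$, and its generic rank is $\lambda$ by Lemma~\ref{lem:kernel}.

\section{Counting values by separation rank}\label{sec:rank}

This section answers the question \emph{``What limits the number of values of an entry?''} Throughout, $F\subseteq\cl_r(E)$.

\subsection{The pole polynomial}

\begin{Def}
A \emph{multiplier} for $F$ is a nonzero polynomial $\Theta$ on $X$ for which there are polynomials $\Psi_{ee'}$ on $X$ with
\begin{equation}\label{eq:mult}
\Theta(x)\,df_e(x)\xi=\sum_{e'\in E}\Psi_{ee'}(x)\,df_{e'}(x)\xi
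\qquad\text{for all }e\in F\text{ and }x,\xi\in X .
\end{equation}
\end{Def}

On $X$, each $f_{e'}$ with $e'\in E$ is a constant linear combination of the $f_b$, $b\in B$. For $e\in F$ there are unique rational functions $c_{eb}$ with $df_e=\sum_{b\in B}c_{eb}\,df_b$ on $X$. The multipliers are therefore the nonzero multiples of the least common denominator $\Theta_F$ of the $c_{eb}$. We call $\Theta_F$ the \emph{pole polynomial}. By Cramer's rule, every nonzero $\lambda\times\lambda$ minor of $K$ is a multiplier.

\begin{Def}
The \emph{separation rank} $\srk\Theta$ is the least $s$ such that $\Theta(U,V)=\sum_{i=1}^s\alpha_i(U)\beta_i(V)$, with polynomials $\alpha_i$ on $P^r$ and $\beta_i$ on $Q^r$. We say that $\Theta$ \emph{splits} if $\srk\Theta=1$.
\end{Def}

Equivalently, $\srk\Theta$ is the largest rank of a matrix of values $(\Theta(U_a,V_b))_{a,b}$. Our main theorem is the following.

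\begin{Thm}\label{thm:rank}
For every pattern $E$, every $F\subseteq\cl_r(E)$ and every multiplier $\Theta$ for $F$,
\[
\nu(E,F)\le\srk\Theta .
\]
In particular, if $\Theta_F$ splits, then $F\subseteq\ucl_r(E)$.
\end{Thm}

A divisor of a split polynomial splits, so some multiplier splits exactly when $\Theta_F$ does. For patterns of minimum size, splitting has an exact meaning.

\begin{Thm}\label{thm:separate}
Let $E$ be finitely completable with $|E|=r(m+n-r)$, and let $F$ be the set of all positions. The following are equivalent.
\begin{itemize}
\item[(i)] $\Theta_F$ splits.
\item[(ii)] There are dense Zariski open sets $\mathcal U\subseteq\Gr(r,m)$ and $\mathcal V\subseteq\Gr(r,n)$ such that \emph{every} matrix with column space in $\mathcal U$ and row space in $\mathcal V$ is its own only completion.
\end{itemize}
\end{Thm}

Condition (ii) allows arbitrary dependence between the row space and the column space, as incoherence assumptions do.

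\subsection{Computing the separation rank}

The pole polynomial need not be expanded. Algorithm~\ref{alg:rank} works with its restriction to a random surface.

\begin{algorithm}[ht]
\caption{Separation rank. \textit{Input:} $E$, $r$, $F\subseteq\cl_r(E)$ and $h\ge1$. \textit{Output:} $\min(\srk\Theta_F,\,h+1)$.}\label{alg:rank}
\begin{algorithmic}[1]
\State Sample $x_0$, and compute its stresses, $P$, $Q$ and $B$.
\State Sample $G_0,\dots,G_h\in P^r$ and $H_0,\dots,H_h\in Q^r$. Put $U(s)=\sum_is^iG_i$ and $V(t)=\sum_it^iH_i$.
\State Compute the functions $c_{eb}(U(s),V(t))$ and their least common denominator $\theta(s,t)$.
\State Return the smaller of $h+1$ and the rank of the coefficient matrix of $\theta$.
\end{algorithmic}
\end{algorithm}

\begin{Prop}\label{prop:alg}
Algorithm~\ref{alg:rank} is correct with probability one, and runs in time polynomial in $m$, $n$ and $h$.
\end{Prop}

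\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:rank}}
Take a generic $x\in X$. It lies in $\calO$, so its completions give $N=\nu(E,F)$ vectors on $F$. Every completion has a factorization, which lies in $X$ by Lemma~\ref{lem:kernel}. The map $(f_e)_{e\in F}$ takes finitely many values on the fiber through $x$, so it is constant on each irreducible component. By (A1) for $f:X\to\Lambda$, no component lies in $\{\Theta=0\}$. We can therefore choose $(U_1,V_1),\dots,(U_N,V_N)$ in the fiber such that $\Theta(U_a,V_a)\ne0$ and the matrices $A_a=U_aV_a^\top$ have pairwise different restrictions to $F$.

Apply \eqref{eq:mult} at the point $(U_a,V_b)\in X$, in the direction $(\dU,\dV)=(-U_b,V_a)\in X$. We have
\[
\dU V_b^\top+U_a\dV^\top=A_a-A_b ,
\]
and this matrix vanishes on $E$. Hence $\Theta(U_a,V_b)\,(A_a-A_b)_e=0$ for all $e\in F$, which forces $\Theta(U_a,V_b)=0$ for $a\ne b$. The $N\times N$ matrix $(\Theta(U_a,V_b))$ is thus diagonal and invertible, so $N\le\srk\Theta$. \qed

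\subsubsection{Proof of Theorem~\ref{thm:separate}}
The matrices of rank $r$ form a manifold of dimension $|E|$. There is no nonzero generic stress, so $X$ is the whole space and $\Lambda=\C^E$.

Suppose $\Theta_F=\alpha(U)\beta(V)$. Let $\mathcal U$ consist of the subspaces having a basis $U$ with $\alpha(U)\neq0$, and define $\mathcal V$ likewise. These sets are open and dense. Let $A$ have column space in $\mathcal U$ and row space in $\mathcal V$, with such bases $U,V$. The tangent space at $A$ consists of the matrices $\dU V^\top+U\dV^\top$, and \eqref{eq:mult} shows that $\Omega$ is injective on it. So $\Omega$ is locally biholomorphic at $A$.

Fix a position $e$. By Theorem~\ref{thm:rank} and (A3), there are coprime polynomials $p,q$ with $q(\Omega(A'))A'_e=p(\Omega(A'))$ for all $A'$ of rank at most $r$. The quotient $p/q$ extends holomorphically near $\Omega(A)$. As $\{p=q=0\}$ has codimension at least two, this forces $q(\Omega(A))\ne0$. Hence all completions of $A$ agree at $e$.

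Conversely, assume (ii). Then $\Omega$ is injective on the open set of matrices described there, so its differential on that set is invertible by (A6). Thus $K(U,V)$ has rank $\lambda$ whenever $U,V$ are bases of members of $\mathcal U,\mathcal V$, and the $c_{eb}$ are regular at these points. The zero set of $\Theta_F$ therefore lies in that of a nonzero product $\alpha(U)\beta(V)$. Every irreducible factor of $\Theta_F$ then divides $\alpha$ or $\beta$. \qed

\subsubsection{Proof of Proposition~\ref{prop:alg}}
The polynomials $\Theta_F$ and $\Theta_Fc_{eb}$, taken together, have no common factor. Their common zero set therefore has codimension at least two in $X$. Because $(G_0,H_0)$ is a generic translation, only finitely many pairs $(s,t)$ are mapped into this set. The restricted polynomials thus have no common factor, and $\theta(s,t)=\Theta_F(U(s),V(t))$ up to a scalar.

It follows that the coefficient matrix of $\theta$ has rank at most $\srk\Theta_F$. Its rank is at least $\min(\srk\Theta_F,h+1)$, since $U(0),\dots,U(h),V(0),\dots,V(h)$ are jointly generic. By Cramer's rule, the functions in Step 3 are ratios of determinants of degree at most $h\lambda$ in $s,t$. Interpolation and bivariate greatest common divisors then give $\theta$ in polynomial time. \qed

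\subsection{Discussion}
Completion from an $(r+1)\times(r+1)$ minor with one missing entry $(k,\ell)$ is a special case of Theorem~\ref{thm:rank}. Let $a(U)$ and $b(V)$ be the cofactor vectors giving the dependencies among the relevant rows of $U$ and $V$. Then $a^\top(\dU V^\top+U\dV^\top)b=0$, so $a_k(U)b_\ell(V)$ is a split multiplier. As with minors, certified entries can be added to $E$ and the test repeated.

\section{The optimal stress rank condition}\label{sec:stress}

We turn to the question \emph{``How much stress is really needed?''} The number $D(r,\delta)$ of \eqref{eq:D} counts the standard Young tableaux of an $r\times\delta$ rectangle, so it is nondecreasing in $\delta$.

\subsection{A sharp bound for every stress rank}

\begin{Thm}\label{thm:stress}
There is a multiplier for $\cl_r(E)$ of separation rank at most $D(r,\delta(E))$. Consequently, for every integer $\delta\ge0$,
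\[
\rho(E)\ge\min(m,n)-r-\delta\quad\Longrightarrow\quad\nu(E)\le D(r,\delta).
\]
\end{Thm}

\begin{Cor}\label{cor:one}
If $\rho(E)\ge\min(m,n)-r-1$, or more generally if $\delta(E)\le1$, then the pole polynomial of $\cl_r(E)$ splits and $\ucl_r(E)=\cl_r(E)$.
\end{Cor}

For $r=1$ or $\delta=0$ the bound equals one, so it is trivially attained. It is attained in all other cases too.

\begin{Thm}\label{thm:sharp}
For all $r\ge2$ and $\delta\ge1$ there are $m,n$ and a finitely completable pattern $E$ with $\rho(E)\ge\min(m,n)-r-\delta$ and $\nu(E)=D(r,\delta)$.
\end{Thm}

These patterns also give equality in Theorem~\ref{thm:rank}.

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:stress} and Corollary~\ref{cor:one}}
After transposing if necessary, $\dim P=r+\delta$ with $\delta=\delta(E)$. We first eliminate $\dV$ from the differentials, and then take a determinant.

Let $N(j)$ be the set of rows observed in column $j$. Call the column \emph{long} if $|N(j)|\ge r$, and in that case choose $I_j\subseteq N(j)$ of size $r$. For a long column $j$ and any row $i$, define a linear form on $\C^m$ by
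\[
a_{ij}(U)\,z=z_i-u_i^\top U_{I_j}^{-1}z_{I_j}.
\]
It depends rationally on $U\in P^r$, and $a_{ij}(U)U=0$. Applying it to column $j$ of $\dot A=\dU V^\top+U\dV^\top$ gives
\begin{equation}\label{eq:elim}
\dot A_{ij}-u_i^\top U_{I_j}^{-1}\dot A_{I_j,j}=a_{ij}(U)\,\dU v_j .
\end{equation}
Fix $T\in\C^{m\times\delta}$ whose columns extend those of the first factor of $x_0$ to a basis of $P$. For generic $U\in P^r$, each $\dU\in P^r$ has the form $UG+TZ$ with $Z\in\C^{\delta\times r}$. The right side of \eqref{eq:elim} is then $b_{ij}(U)Zv_j$, where $b_{ij}=a_{ij}T$. As a linear form in $Z$, it is the vector
\[
L_{ij}=b_{ij}(U)\otimes v_j\in\C(X)^{r\delta}.
\]

\emph{Claim: if $(k,\ell)\in\cl_r(E)\setminus E$, then column $\ell$ is long, and $L_{k\ell}$ is in the span of the $L_{ij}$ for the observed positions in long columns.}

Work at a generic point of $X$. It lies in $\calO$, so $\Omega(\dot A)=0$ implies $\dot A_{k\ell}=0$ for every direction $(\dU,\dV)$, whether or not that direction lies in $X$. Also, any $r$ rows of $U$ are independent. If column $\ell$ were not long, we could vary $v_\ell$ alone so as to fix its observed entries and change the entry $(k,\ell)$. So it is long.

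Now suppose that all the observed $L_{ij}$ annihilate $Z$, and put $\dU=TZ$. Choose each $\dot v_j$ so that column $j$ of $\dot A$ vanishes on $I_j$ if $j$ is long, and on $N(j)$ otherwise. By \eqref{eq:elim}, $\Omega(\dot A)=0$. Hence $\dot A_{k\ell}=0$, and \eqref{eq:elim} shows that $L_{k\ell}$ annihilates $Z$. This proves the claim.

Choose a maximal independent family among the observed $L_{ij}$. Extend it to a basis of $\C(X)^{r\delta}$ by standard basis vectors, which are also tensor products. Write the basis as $b_h\otimes w_h$, $1\le h\le r\delta$. Each $b_h$ depends only on $U$, and each $w_h$ is either constant or one of the $v_j$. Let
\[
\Theta^*=\det(b_1\otimes w_1,\dots,b_{r\delta}\otimes w_{r\delta})\ne0,
\]
with $\Theta^*=1$ if $\delta=0$. By the claim and Cramer's rule, $\Theta^*L_{k\ell}$ is a combination of the observed $L_{ij}$ whose coefficients are polynomial in $V$ and rational in $U$. Substituting \eqref{eq:elim} and clearing denominators shows that $g(U)\Theta^*$ is a multiplier for $\cl_r(E)$, for some nonzero polynomial $g$.

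Finally, regard the determinant as a function of independent vectors $w_1,\dots,w_{r\delta}\in\C^r$. It is multilinear. It is also $\mathrm{SL}_r$-invariant, since $\det(I_\delta\otimes\gamma)=1$ for $\gamma\in\mathrm{SL}_r$. By (A5), the space of such functions has a basis $\phi_1,\dots,\phi_{D(r,\delta)}$. Therefore
\[
\Theta^*=\sum_{\mu=1}^{D(r,\delta)}\alpha_\mu(b_1,\dots,b_{r\delta})\,\phi_\mu(w_1,\dots,w_{r\delta})
\]
with polynomials $\alpha_\mu$. In each term the first factor depends only on $U$ and the second only on $V$. So $\srk(g\Theta^*)\le D(r,\delta)$.

The bound on $\nu(E)$ follows from Theorem~\ref{thm:rank} and \eqref{eq:delta}. The corollary follows from $D(r,0)=D(r,1)=1$. \qed

\subsubsection{Proof of Theorem~\ref{thm:sharp}}
We build a pattern whose completions are the solutions of a generic Schubert problem.

\emph{The pattern.} Start with \emph{base rows} $1,\dots,p$, where $p=r+\delta$.
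\begin{itemize}
\item A \emph{block} on a set $R$ of $r$ existing rows consists of a new row $w$ and $r+1$ new columns, each observed exactly on $R\cup\{w\}$.
\item A \emph{chain} is a sequence of blocks with new rows $w_r,\dots,w_p$. The first has $R=\{1,\dots,r\}$. For $s>r$, the block of $w_s$ has $R=\{1,\dots,r-2\}\cup\{w_{s-1},s\}$.
\item A \emph{gadget} consists of $r+1$ chains and one further column, observed exactly in the last rows of these chains.
\end{itemize}
Let $E$ consist of $r\delta$ gadgets, sharing only the base rows.

\emph{The stress rank.} There are $h=r\delta(r+1)(\delta+1)$ blocks, and $m=p+h\le n$. The dependencies among the $r+1$ rows of $U$ and of $V$ in a block give a stress $ab^\top$ supported on that block. The vectors $a$ are independent, as each involves a row that occurs in no earlier block. The vectors $b$ have disjoint supports. The sum of these stresses thus has rank $h=\min(m,n)-r-\delta$.

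\emph{The equations.} For generic $x$, each observed block has rank $r$, and its left kernel gives a relation $u_w=\sum_{i\in R}c_iu_i$. The first factor of every completion must satisfy the same relation. Let $\bar U\in\C^{p\times r}$ consist of the base rows of that factor. The last row of a chain is then a combination of the rows of $\bar U$, with coefficients polynomial in the $c_i$. Every coefficient vector in $\C^p$ can occur: the first block supplies the first $r$ coefficients, and the block of $w_s$ can add any multiple of $u_s$.

A gadget therefore has parameters $(c,y)$, where $c$ lists its block coefficients and $y\in\C^{r+1}$ is its further column. Its last rows are $M(c)\bar U$, for a polynomial map $M$ onto $\C^{(r+1)\times p}$. It imposes the equation
\begin{equation}\label{eq:schubert}
\det\big[\,M(c)\bar U\ \big|\ y\,\big]=0 .
\end{equation}
For generic $(c,y)$, this says that the column space of $\bar U$ meets the generic $\delta$-dimensional space $M(c)^{-1}(\C y)$ nontrivially. By (A4), for generic parameters the $r\delta$ equations have exactly $D(r,\delta)$ solutions in $\Gr(r,p)$, and all their Pl\"ucker coordinates are nonzero.

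\emph{No solution is degenerate.} Given $\bar U$, define the other rows by the block relations. Call a solution \emph{degenerate} at a gadget if $\rk M(c)\bar U<r$, or if the rows in one of the gadget's sets $R$ are dependent. Restrict $c$ to the dense open set where $M$ is a submersion, and fix $\bar U$ with all maximal minors nonzero. In the parameter space of one gadget:
\begin{itemize}
\item Equation \eqref{eq:schubert} is nontrivial.
\item The condition $\rk M(c)\bar U<r$ has codimension at least two, as it does for $(r+1)\times r$ matrices.
\item Dependence of a set $R$ is a nontrivial polynomial condition on $c$, since it fails when all new rows equal $u_r$. Where $\rk M(c)\bar U=r$, equation \eqref{eq:schubert} is a further nontrivial condition on $y$.
\end{itemize}
So, over all gadgets, the parameters for which $\bar U$ is a degenerate solution have codimension at least $r\delta+1$. As $\dim\Gr(r,p)=r\delta$, generic parameters have no degenerate solution.

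\emph{The count.} From a nondegenerate solution we obtain all of $U$, and we can solve for the further columns. Choosing the block columns generically gives a pair $x$ with the prescribed parameters. The rational map from $x$ to the parameters is thus dominant, and generic $x$ has generic parameters.

For such an $x$, each of the $D(r,\delta)$ solutions extends to exactly one completion. Indeed, the columns of a block are determined by its independent rows $R$, and they then agree with the observations in row $w$. The further columns are determined because \eqref{eq:schubert} holds and $\rk M(c)\bar U=r$. Different solutions give different column spaces. Conversely, every completion has rank $r$, so its $\bar U$ has rank $r$ and is one of the solutions. Hence there are exactly $D(r,\delta)$ completions. \qed

\subsection{Discussion}
Theorem~\ref{thm:rank} can succeed where even Corollary~\ref{cor:one} does not apply. In rank two, consider the mask
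\[
\begin{pmatrix}
1&1&1&0&0\\ 1&1&0&1&0\\ 1&1&0&0&1\\ 1&0&1&1&0\\ 1&0&1&0&1\\ 1&0&0&1&1
\end{pmatrix}.
\]
Carry out the elimination \eqref{eq:elim} with $\C^6$ in place of $P$. The first column gives four vectors $b_h\otimes v_1$, with the $b_h$ independent. Column $j\ge2$ gives $b'_j\otimes v_j$, where $b'_j$ represents the dependency among its three rows of $U$. The $b'_j$ are generically independent: for $u_i=(1,t_i)^\top$ and $t=(0,1,2,3,4,6)$, the dependencies are the independent vectors
\[
(1,-2,1,0,0,0),\quad(1,0,0,-4,3,0),\quad(0,3,0,-5,0,2),\quad(0,0,1,0,-2,1).
\]
In a basis of $\C^2$ starting with $v_1$ the determinant is block triangular, so
\[
\Theta^*=\pm\det(b_h)\,\det(b'_j)\prod_{j=2}^5\det(v_1,v_j)\neq0 .
\]
Thus the $18=2(6+5-2)$ observations have independent differentials, and the pattern is finitely completable with $\rho(E)=0$. Since $\Theta^*$ splits, the completion is unique. No observation is redundant, and no $3\times3$ submatrix has eight observed entries, so completion by minors cannot begin.

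\section{The unique closure}\label{sec:exact}

It remains to ask \emph{``Exactly which entries are uniquely completable?''} We answer this by locating the mixed pairs that appear in the proof of Theorem~\ref{thm:rank}.

\subsection{Characterization by witnesses}

Fix any nonzero $\lambda\times\lambda$ minor $\Delta$ of $K$, and put
\[
\kappa=\min\big(\srk\Delta-1,\ r\,\delta(E),\ \lambda\big).
\]

\begin{Def}
A point $x=(U,V)\in X$ is a \emph{witness} for the position $e$ if some $\xi=(\dU,\dV)\in X$ satisfies
\begin{equation}\label{eq:witness}
K(x)\xi=0,\qquad \big(df_e(x)\xi\big)\cdot\Delta(U,\dV)\cdot\Delta(-\dU,V)\ne0 .
\end{equation}
\end{Def}

\begin{Thm}\label{thm:exact}
For every pattern $E$ and every $e\in\cl_r(E)$, the following are equivalent.
\begin{itemize}
\item[(i)] $e\notin\ucl_r(E)$.
\item[(ii)] There is a witness for $e$.
\item[(iii)] For some $k$ with $1\le k\le\kappa$, a generic $k$-dimensional affine subspace of $X$ contains a witness for $e$ at which $K$ has rank $\lambda-k$.
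\end{itemize}
\end{Thm}

Condition (iii) replaces a search over all completions by a search in at most $\kappa$ variables.

\subsection{Computing the unique closure}

Algorithm~\ref{alg:ucl} carries out this search.

\begin{algorithm}[ht]
\caption{Unique closure. \textit{Input:} $E$ and $r$. \textit{Output:} $\ucl_r(E)$.}\label{alg:ucl}
\begin{algorithmic}[1]
\State Sample $x_0$. Compute $\cl_r(E)$, $X$ and $K$, choose $\Delta$, and find $\kappa$.
\For{$k=1,\dots,\kappa$}
\State Sample an affine subspace $L\subseteq X$ of dimension $k$, and a vector $w\in\C^{d-\lambda+k}$.
\State In random bases of $X$ and $\Lambda$, write $K=\left(\begin{smallmatrix}K_1&K_2\\K_3&K_4\end{smallmatrix}\right)$, with $K_1$ square of size $\lambda-k$.
\State In the same basis, put $\xi(x)=\big(-\operatorname{adj}(K_1(x))K_2(x)w,\ \det(K_1(x))\,w\big)$.
\State Mark each $e\in\cl_r(E)$ for which \eqref{eq:witness} has a solution with $x\in L$ and $\xi=\xi(x)$.
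\EndFor
\State Return the unmarked positions of $\cl_r(E)$.
\end{algorithmic}
\end{algorithm}

\begin{Cor}\label{cor:exact}
With probability one, Algorithm~\ref{alg:ucl} computes $\ucl_r(E)$ in time $(mn)^{O(1+\kappa^2)}$. The rank $r$ may be part of the input.
\end{Cor}

A marked position is never uniquely completable. Stopping the loop at any fixed $k$ therefore gives a polynomial-time necessary condition for every pattern, which complements the sufficient condition tested by Algorithm~\ref{alg:rank}.

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:exact}}
Let $\calW$ be the set of pairs $(x,\xi)$ satisfying \eqref{eq:witness}. Make the invertible linear substitution $x_1=(U,\dV)$, $x_2=(-\dU,V)$. For every position $e'$ we have $df_{e'}(x)\xi=f_{e'}(x_1)-f_{e'}(x_2)$, so
\[
\calW=\{(x_1,x_2)\in X\times X:\ f(x_1)=f(x_2),\ f_e(x_1)\ne f_e(x_2),\ \Delta(x_1)\Delta(x_2)\ne0\}.
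\]
The map $f:X\to\Lambda$ is a submersion where $\Delta\ne0$. If $\calW$ is nonempty, it is therefore smooth of pure dimension $2d-\lambda$, and its projections to $x_1$ and to $x_2$ are submersions. In that case some point of $\calW$ has $x_1\in\calO$, which proves that (ii) implies (i). Clearly (iii) implies (ii).

Assume (i). The first paragraph of the proof of Theorem~\ref{thm:rank}, with $\Theta=\Delta$ and $F=\{e\}$, shows that $\calW$ is nonempty. Let $W$ be one of its irreducible components. Let $\calZ\subseteq X$ be the closure of the image of $W$ under $(x,\xi)\mapsto x$, and let $\lambda-k$ be the generic rank of $K$ on $\calZ$.

\emph{The codimension of $\calZ$ is $k$.} A nonempty fiber of $\calW$ over $x$ is open in $\ker K(x)$, hence irreducible. The components of $\calW$ are disjoint, so a fiber that meets $W$ lies in $W$. It follows that
\[
\dim\calZ=(2d-\lambda)-(d-\lambda+k)=d-k .
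\]
Since $\Delta$ is a multiplier, it vanishes at every witness, so $k\ge1$. A generic $k$-dimensional affine subspace meets any given dense open subset of $\calZ$. It only remains to show $k\le\kappa$, and $k\le\lambda$ is clear. We use that $\calZ$ projects dominantly to both $P^r$ and $Q^r$. This holds because $U$ is the first factor of $x_1$ and $V$ is the second factor of $x_2$.

\emph{The bound $k\le r\delta(E)$.} The closure of $W$ is an irreducible component of $\{f(x_1)=f(x_2)\}\subseteq X\times X$. It is thus preserved by the connected group $\mathrm{GL}_r$, acting on $x_1$ by $(U,\dV)\mapsto(U\gamma,\dV\gamma^{-\top})$. So $\calZ$ is preserved by $U\mapsto U\gamma$. At a generic point of $\calZ$ the matrix $U$ has rank $r$, which gives $\dim\calZ\ge r\dim Q+r^2$. Hence $k\le r(\dim P-r)$, and by symmetry $k\le r(\dim Q-r)$.

\emph{The bound $k\le\srk\Delta-1$.} Write $\Delta=\sum_{i=1}^s\alpha_i(U)\beta_i(V)$ with $s$ minimal, so that the $\alpha_i$ are linearly independent over $\C$. Let $M_t\subseteq\C(P^r)^s$ be the span, over $\C(P^r)$, of the partial derivatives of $(\alpha_1,\dots,\alpha_s)$ of order at most $t$.

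Suppose $M_t=M_{t+1}$. Then $M_t$ is closed under differentiation. A derivative of a vector in its reduced echelon basis lies in $M_t$ and vanishes at all pivots, so it is zero. That basis is therefore constant, and independence of the $\alpha_i$ forces $\dim M_t=s$. As $\dim M_0=1$, we conclude that $\dim M_{s-1}=s$.

Consequently, at a generic $U\in P^r$, no nonzero linear combination of the $\alpha_i$ vanishes to order $s$ or more. At a generic point $(U,V)$ of $\calZ$, the factor $U$ has this property and $\beta_1(V)\ne0$. So $\Delta$ vanishes there to order at most $s-1$. On the other hand, $\Delta$ is the determinant of a matrix of corank at least $k$ at that point, so it vanishes to order at least $k$. Hence $k\le s-1$. \qed

\subsubsection{Proof of Corollary~\ref{cor:exact}}
The matrix of values of $\Delta$ on a random $(\lambda+1)\times(\lambda+1)$ grid has rank $\min(\srk\Delta,\lambda+1)$. So $\kappa$ can be found in polynomial time.

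A marked position has a witness, and so is not in $\ucl_r(E)$. Conversely, let $e\in\cl_r(E)\setminus\ucl_r(E)$, and take $k$ as in Theorem~\ref{thm:exact}(iii). With probability one, $L$ contains a witness $x$ with $\rk K(x)=\lambda-k$. Fix one. For generic bases $K_1(x)$ is invertible, and $w\mapsto\xi(x)$ is then an isomorphism onto $\ker K(x)$. The inequation in \eqref{eq:witness} holds on a nonempty Zariski open subset of this kernel. Hence $e$ is marked with probability one.

For each $e$, Step 6 involves $\lambda$ equations and one inequation in $k$ variables, all of degree $O(\lambda^2)$. They can be computed by interpolation. One extra variable turns the inequation into an equation. By (A7), solvability is then decided by a linear system of size $(mn)^{O(k^2)}$. \qed

\section{Discussion and outlook}\label{sec:outlook}

Finite completability asks whether the differential of an entry lies in the span of the observed differentials. We have shown that the denominators in this relation limit the number of values of the entry. This determines the largest number of completions compatible with each stress deficiency, and it gives tests that apply in the absence of stresses. We leave three \textbf{open questions}:
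\begin{itemize}
\item Can $\ucl_r(E)$ be computed in \textbf{polynomial time for all patterns}? It would suffice to bound the number $k$ in Theorem~\ref{thm:exact}(iii) by a constant.
\item For which patterns does some multiplier give \textbf{equality} in Theorem~\ref{thm:rank}?
\item Is there a \textbf{combinatorial description} of the patterns whose pole polynomial splits?
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[Belkale(2004)]{Bel}
P.~Belkale. Invariant theory of $\mathrm{GL}(n)$ and intersection theory of Grassmannians. \emph{Int. Math. Res. Not.}, 2004(69):3709--3721, 2004.

\bibitem[Connelly(2005)]{Con}
R.~Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.}, 33:549--563, 2005.

\bibitem[Derksen et~al.(2007)]{DSW}
H.~Derksen, A.~Schofield, and J.~Weyman. On the number of subrepresentations of a general quiver representation. \emph{J. London Math. Soc.}, 76:135--147, 2007. Numbering as in arXiv:math/0507393.

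\bibitem[Fulton(1997)]{Ful}
W.~Fulton. \emph{Young Tableaux}. Cambridge University Press, 1997.

\bibitem[Garamv\"olgyi(2023)]{Gar}
D.~Garamv\"olgyi. Stress-linked pairs of vertices and the generic stress matroid. arXiv:2308.16851, 2023.

\bibitem[Garamv\"olgyi et~al.(2025)]{GJJV}
D.~Garamv\"olgyi, B.~Jackson, T.~Jord\'an, and S.~Vill\'anyi. Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298, 2025.

\bibitem[Gortler et~al.(2010)]{GHT}
S.~J. Gortler, A.~D. Healy, and D.~P. Thurston. Characterizing generic global rigidity. \emph{Amer. J. Math.}, 132:897--939, 2010.

\bibitem[Griffiths and Harris(1978)]{GH}
P.~Griffiths and J.~Harris. \emph{Principles of Algebraic Geometry}. Wiley, 1978.

\bibitem[Jackson et~al.(2016)]{JJT}
B.~Jackson, T.~Jord\'an, and S.~Tanigawa. Unique low rank completability of partially filled matrices. \emph{J. Combin. Theory Ser. B}, 121:432--462, 2016.

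\bibitem[Kir\'aly et~al.(2015)]{KTT}
F.~J. Kir\'aly, L.~Theran, and R.~Tomioka. The algebraic combinatorial approach for low-rank matrix completion. \emph{J. Mach. Learn. Res.}, 16:1391--1436, 2015. Numbering as in arXiv:1211.4116v4.

\bibitem[Kleiman(1974)]{Kle}
S.~L. Kleiman. The transversality of a general translate. \emph{Compositio Math.}, 28:287--297, 1974.

\bibitem[Koll\'ar(1988)]{Kol}
J.~Koll\'ar. Sharp effective Nullstellensatz. \emph{J. Amer. Math. Soc.}, 1:963--975, 1988.

\bibitem[McKean(2020)]{McK}
S.~McKean. B\'ezoutians and injectivity of polynomial maps. arXiv:2005.09797, 2020.

\bibitem[Pimentel-Alarc\'on et~al.(2015)]{PBN}
D.~L. Pimentel-Alarc\'on, N.~Boston, and R.~D. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. arXiv:1503.02596, 2015.

\bibitem[Shafarevich(2013)]{Sha}
I.~R. Shafarevich. \emph{Basic Algebraic Geometry 1}. Springer, third edition, 2013.

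\bibitem[Singer and Cucuringu(2010)]{SC}
A.~Singer and M.~Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM J. Matrix Anal. Appl.}, 31:1621--1641, 2010.

\bibitem[Wang(1980)]{Wang}
S.~S.-S. Wang. A Jacobian criterion for separability. \emph{J. Algebra}, 65:453--494, 1980.

\end{thebibliography}

\appendix
\section{Standard facts}

In (A1)--(A3), $\varphi:Y\to Y'$ is a dominant morphism of irreducible complex varieties, and $y\in Y'$ is generic \citep[see][]{Sha}.

\begin{description}
\item[(A1)] Every irreducible component of $\varphi^{-1}(y)$ has dimension $\dim Y-\dim Y'$. No component lies in a proper closed subset of $Y$ fixed in advance.

\item[(A2)] If $Y$ is smooth, then $d\varphi$ maps onto the tangent space $T_yY'$ at every point of $\varphi^{-1}(y)$.

\item[(A3)] If $\dim Y=\dim Y'$, then $\varphi^{-1}(y)$ has $[\C(Y):\C(Y')]$ points. In particular, a generically injective $\varphi$ is birational.

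\item[(A4)] Given $r\delta$ generic $\delta$-dimensional subspaces of $\C^{r+\delta}$, exactly $\deg\Gr(r,r+\delta)=D(r,\delta)$ subspaces of dimension $r$ meet each of them nontrivially. They lie in any dense Zariski open subset of the Grassmannian fixed in advance \citep{Kle,Ful}.

\item[(A5)] The $\mathrm{SL}_r$-invariant multilinear functions of $r\delta$ vectors in $\C^r$ form a space of dimension $D(r,\delta)$. This follows from Schur--Weyl duality and the hook length formula \citep{Ful}.

\item[(A6)] An injective holomorphic map between complex manifolds of the same dimension has invertible differential everywhere \citep[Chapter 0]{GH}.

\item[(A7)] If polynomials $p_1,\dots,p_t$ in $N\ge2$ variables, of degree at most $q$ with $q\ge3$, have no common zero, then $1=\sum_i g_ip_i$ for polynomials $g_i$ with $\deg(g_ip_i)\le q^N$ \citep{Kol}.
\end{description}

\end{document}
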